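# A SHORT PROOF OF THE FLUID APPROXIMATION FOR LEARNING DRIVEN BY A FINITE STATE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Main Theorem and its Proof
3. Application to a Markov Game played by RL-agents

References

Appendix A. Additional Proofs

## 1. Introduction

When reinforcement learning agents play a Markov game with a learning rate of order $1/N$, their parameters move slowly while the state of the game moves fast. Extending work of Banchio and Mantegazza 2022 on stateless games, Kerzreho 2025a states that over $tN$ iterations the parameters stay within expected distance $O(N^{-1/3})$ of the Euler scheme of an averaged ODE. The state space is finite, the updates are bounded and Lipschitz, and the kernels are Lipschitz and satisfy a uniform Doeblin condition. These conditions hold on a set that contains the process and, tacitly, its Euler scheme. We give a short proof of this theorem, with the optimal rate $N^{-1/2}$. It consists of expanding a square and bounding one telescoping sum.

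The original argument uses time blocks, a coupling with a frozen chain, a variance estimate and the Lipschitz continuity of the invariant measure. Its later version, Kerzreho 2025b, reaches the rate $N^{-1/5}$. The rate $N^{-1/2}$ is not new, since it follows from the Poisson equation method of Benveniste, Métivier and Priouret 1990 (see Luczak and Norris for fluid limits). That method solves a Poisson equation for each parameter value and proves that the solution and the averaged drift are Lipschitz in the parameter (see Carè et al.). It then splits the noise into a martingale and remainders. A third method expands the squared error and conditions on the past over a window of logarithmic length: see Bhandari, Russo and Singal 2018, Srikant and Ying 2019, and Zou, Xu and Liang 2019. Our first step is taken from that method.

The closest argument is the *backward kernel replacement* of Li, Luo and Zhang 2026, a form of the classical telescoping comparison of two products of kernels. They study convergence to a stable root, and freeze the kernel at a past iterate over a logarithmic window. We use the same telescoping with two changes: the kernel is frozen at the current *deterministic* Euler point, and the error moves inside the sum. The sum can then run back to time $0$, where the error vanishes. The cost of changing the kernel is quadratic in the error, so the recursion absorbs it.

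As a result, the proof needs no blocks, window, coupling, martingale or Poisson equation. It also needs no regularity of the invariant measure or of the averaged drift. Its only input on Markov chains is Doeblin's estimate for one fixed matrix, which we prove in a few lines.

Section 2 contains the theorem and its complete proof. Section 3 adapts it to the order of play in a Markov game. The appendix treats Euler schemes that leave the domain and the passage to the ODE, and is not used in the main proof.

## 2. Main Theorem and its Proof

**2.1. Set up.** Let $E$ be a finite set, $f:\mathbb R^d\times E\to\mathbb R^d$ a map, and $(P_x)$ a family of stochastic matrices on $E$. For each integer $N\ge1$, consider the Markov chain started from $(X_0,G_0)$ and defined by

$$X^N_{n+1}=X^N_n+\frac1N f(X^N_n,G^N_n),\qquad \mathbb P\big(G^N_{n+1}=g\mid (X^N_j,G^N_j)_{j\le n}\big)=P_{X^N_n}(G^N_n,g).$$

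The law of $G_0$ is arbitrary. We take $X_0$ deterministic. A random $X_0$ is handled by conditioning, as no constant below depends on it.

The norm $\|\cdot\|$ is Euclidean. For $\phi:E\to\mathbb R^d$, a matrix $P$ and a probability $\pi$ on $E$, we write

$$P\phi(g)=\sum_{g'}P(g,g')\phi(g'),\qquad \pi\phi=\sum_g\pi(g)\phi(g),\qquad \|\phi\|_\infty=\max_g\|\phi(g)\|.$$

Fix a horizon $t\in\mathbb N$.

**Assumption 1.** *There are a set $D\subset\mathbb R^d$, constants $F,L>0$ and $c\in(0,1)$, an integer $k\ge1$ and a probability $q$ on $E$ such that, for all $x,z\in D$ and $g,g'\in E$:*

- *$X^N_n\in D$ for every $N$ and $0\le n\le tN$;*
- *$P_x^k(g,g')\ge c\,q(g')$;*
- *$\sum_{u\in E}|P_x(g,u)-P_z(g,u)|\le L\|x-z\|$;*
- *$\|f(x,g)-f(z,g)\|\le L\|x-z\|$ and $\|f(x,g)\|\le F$.*

For $x\in D$, let $\pi_x$ be the invariant probability of $P_x$, which is unique by Lemma 1 below. The averaged drift and its Euler scheme are

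$$\beta(x)=\sum_{g\in E}\pi_x(g)f(x,g),\qquad y^N_0=X_0,\qquad y^N_{n+1}=y^N_n+\frac1N\beta(y^N_n).\tag{1}$$

Assumption 1 defines $\beta$ only on $D$, so (1) presupposes that $y^N_n\in D$. Kerzreho 2025a uses this tacitly in Step 6, where the Lipschitz bound for $\beta$ on $D$ is applied at the Euler points. We write it into the statement, because the theorem is false if $\beta$ is arbitrary outside $D$ (Appendix A.1). The other natural convention, which extends $\beta$ to a Lipschitz map, is covered by Proposition 1.

**2.2. Theorem and its proof.**

**Theorem 1.** *Let Assumption 1 hold, with $y^N_n\in D$ for $0\le n\le tN$. There is a constant $C$, depending only on $F,L,c,k$, such that*

$$\sup_{0\le n\le tN}\mathbb E\|X^N_n-y^N_n\|^2\le\frac{e^{Ct}}{N}.$$

*In particular, $\sup_{0\le n\le tN}\mathbb E\|X^N_n-y^N_n\|$ is $O(N^{-1/2})$, and hence $O(N^{-1/3})$.*

*Proof.* Drop the superscript $N$, and put $\Delta_n=X_n-y_n$ and $e_n=\mathbb E\|\Delta_n\|^2$. The steps of $X$ and $y$ have length at most $F/N$, so those of $\Delta$ have length at most $2F/N$.

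Fix $n<tN$ and define the deterministic matrix and function

$$P=P_{y_n},\qquad h=f(y_n,\cdot)-\beta(y_n).$$

Lemma 1 below gives $\|P^ih\|_\infty\le r_i:=2F(1-c)^{\lfloor i/k\rfloor}$.

**Step 1.** *Expanding the square.* We have $N(\Delta_{n+1}-\Delta_n)=f(X_n,G_n)-f(y_n,G_n)+h(G_n)$. Since $f$ is Lipschitz,

$$e_{n+1}\le e_n+\frac{2L}{N}e_n+\frac2N\,\mathbb E\langle\Delta_n,h(G_n)\rangle+\frac{4F^2}{N^2}.\tag{2}$$

**Step 2.** *Telescoping the cross term.* For $0\le j\le n$, let

$$S_j=\mathbb E\big\langle\Delta_j,\,P^{n-j}h(G_j)\big\rangle .$$

Then $S_0=0$, and $S_n$ is the expectation in (2). Take $j<n$ and put $i=n-1-j$. Given the past up to time $j$, the state $G_{j+1}$ has law $P_{X_j}(G_j,\cdot)$. Therefore

$$\begin{aligned}
S_{j+1}-S_j&=\mathbb E\big\langle\Delta_{j+1}-\Delta_j,\,P^ih(G_{j+1})\big\rangle+\mathbb E\big\langle\Delta_j,\,(P_{X_j}-P)P^ih(G_j)\big\rangle\\
&\le r_i\Big(\frac{2F}{N}+L\,\mathbb E\big[\|\Delta_j\|\,\|X_j-y_n\|\big]\Big).
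\end{aligned}$$

Both $\Delta_j$ and $X_j-y_n$ lie within $2F(i+1)/N$ of $\Delta_n$. The last expectation is thus at most $2e_n+8F^2(i+1)^2/N^2$. Summing over $j$ gives

$$S_n\le K\Big(e_n+\frac1N\Big),\qquad K=\sum_{i\ge0}r_i\big(2F+2L+8LF^2(i+1)^2\big)<\infty.\tag{3}$$

**Step 3.** *Iterating.* With $C=2L+2K+4F^2$, inequalities (2) and (3) give

$$e_{n+1}+\frac1N\le\Big(1+\frac CN\Big)\Big(e_n+\frac1N\Big).$$

Since $e_0=0$, we obtain $e_n\le e^{Ct}/N$ for all $n\le tN$. The last assertion follows from the Cauchy–Schwarz inequality. □

**Lemma 1** (Doeblin). *Let $P$ be a stochastic matrix on $E$ with $P^k(g,g')\ge c\,q(g')$ for all $g,g'$, and let $\pi$ be an invariant probability. If $\|\phi\|_\infty\le F$, then for all $i\ge0$,*

$$\|P^i(\phi-\pi\phi)\|_\infty\le2F(1-c)^{\lfloor i/k\rfloor}.$$

*Proof.* Write $P^k=cQ+(1-c)R$, where every row of $Q$ equals $q$ and $R$ is stochastic. Write also $i=mk+\ell$ with $0\le\ell<k$. As $Q$ maps every function to a constant, induction on $m$ gives

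$$P^i\phi=v+(1-c)^mR^mP^\ell\phi$$

for a constant vector $v$. Subtract from each side its $\pi$-mean. The left side becomes $P^i(\phi-\pi\phi)$. On the right, $v$ disappears and what remains is bounded by $2F(1-c)^m$. □

This completes the proof of the theorem. The exponent $1/2$ cannot be improved. Indeed, if the $G_n$ are independent uniform signs, $f(x,g)=g$ and $X_0=0$, then $y^N_n=0$ and $\mathbb E|X^N_N|\sim\sqrt{2/(\pi N)}$.

The following two complements are proved in the appendix. Neither requires the Euler scheme to remain in $D$.

**Proposition 1.** *Under Assumption 1, $\beta$ has a Lipschitz extension to $\mathbb R^d$. If $y^N$ is defined by (1) with any such extension, then*

$$\sup_{0\le n\le tN}\mathbb E\|X^N_n-y^N_n\|^2=O(1/N).$$

**Corollary 1.** *Let Assumption 1 hold, and extend $\beta$ to a Lipschitz map on $\mathbb R^d$. The solution of $y'=\beta(y)$, $y(0)=X_0$, satisfies*

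$$\sup_{0\le s\le t}\mathbb E\big\|X^N_{\lfloor sN\rfloor}-y(s)\big\|=O(N^{-1/2}).$$

## 3. Application to a Markov Game played by RL-agents

Consider a game with finite state space $\mathcal S$, finite set of joint actions $\mathcal A$ and transition function $T$. Agents with parameters $x$ play the joint action $a$ in state $s$ with probability $\sigma(x,s)(a)$. Following Kerzreho 2025a, let $G_n=(s_n,a_n,s_{n+1})$ record one round, and put

$$P_x\big((s,a,s'),(u,b,u')\big)=\mathbb 1\{u=s'\}\;\sigma(x,u)(b)\;T(u,b)(u').$$

Agents update before choosing their next action. So $G_{n+1}$ is drawn from $P_{X_{n+1}}(G_n,\cdot)$, whereas Section 2 uses $P_{X_n}(G_n,\cdot)$.

Under Assumption 1, and with the Euler scheme in $D$, Theorem 1 holds for this order of play with the same constant. In Step 2, replace $P_{X_j}$ by $P_{X_{j+1}}$. The point $X_{j+1}$ is determined by the past up to time $j$, and $X_{j+1}-y_n$ also lies within $2F(i+1)/N$ of $\Delta_n$. The rest of the proof is unchanged.

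## Appendix A. Additional Proofs

**A.1. A convention outside $D$ is necessary.** Take $d=1$, $E=\{0,1\}$, $D=\mathbb Q$, $X_0=0$ and $f(x,g)=g\,\mathbb 1\{x\in\mathbb Q\}$. Let the $G_n$ be independent Bernoulli variables with irrational mean $p$. Assumption 1 holds. Read on all of $\mathbb R$, formula (1) gives $\beta=p\,\mathbb 1_{\mathbb Q}$, so $y^N_n=p/N$ for every $n\ge1$. But $\mathbb E X^N_N=p$, so the error does not tend to zero.

**A.2. Proposition 1.**

*Proof.* Let $x,z\in D$ and $h=f(z,\cdot)-\beta(z)$. By Lemma 1 and the identity $\pi_x=\pi_xP_x$,

$$\pi_xh=\sum_{i\ge0}\pi_x(I-P_z)P_z^ih=\sum_{i\ge0}\pi_x(P_x-P_z)P_z^ih .$$

Since $\beta(x)-\beta(z)=\pi_x\big(f(x,\cdot)-f(z,\cdot)\big)+\pi_xh$, the map $\beta$ is Lipschitz on $D$ with constant $L(1+\sum_ir_i)$. A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (McShane 1934). Applying this to each coordinate gives an extension of $\beta$.

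Now take any extension, with Lipschitz constant $\Lambda$. Then $\|\beta(y_{n+1})\|\le(1+\Lambda/N)\|\beta(y_n)\|$, so $\|\beta(y_n)\|\le Fe^{\Lambda t}$ for $n\le tN$. Enlarge $F$ to $Fe^{\Lambda t}$ and $L$ to $\max(L,\Lambda)$. The bounds on the steps of $X$, $y$ and $\Delta$ then hold as before.

Fix $n<tN$. The variable $X_n$ takes finitely many values with positive probability, all in $D$. Let $z$ be one of them nearest to $y_n$. Almost surely,

$$\|z-y_n\|\le\|\Delta_n\|,\qquad \|X_n-z\|\le2\|\Delta_n\|.$$

Repeat the proof of Theorem 1 with $P=P_z$ and $h=f(z,\cdot)-\beta(z)$. In Step 1,

$$N(\Delta_{n+1}-\Delta_n)-h(G_n)=f(X_n,G_n)-f(z,G_n)+\beta(z)-\beta(y_n)$$

has norm at most $3L\|\Delta_n\|$. In Step 2, the factor $\|X_j-y_n\|$ becomes

$$\|X_j-z\|\le2\|\Delta_n\|+F(i+1)/N,$$

which is at most twice the bound used there. Hence (2) and (3) hold with $3L$ in place of $L$, and Step 3 concludes. □

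**A.3. Corollary 1.**

*Proof.* Let $\Lambda$ be the Lipschitz constant of the extension. The ODE has a unique global solution, and $\|y'\|\le Fe^{\Lambda t}$ on $[0,t]$. Thus $\delta_n=\|y^N_n-y(n/N)\|$ satisfies $\delta_0=0$ and

$$\delta_{n+1}\le\Big(1+\frac\Lambda N\Big)\delta_n+\frac{\Lambda Fe^{\Lambda t}}{N^2}.$$

So $\delta_n=O(1/N)$ uniformly in $n\le tN$. Moreover $\|y(s)-y(\lfloor sN\rfloor/N)\|\le Fe^{\Lambda t}/N$ for $s\le t$. The result follows from Proposition 1, the Cauchy–Schwarz inequality and the triangle inequality. □
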